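# Sharp Coupling and Damping Thresholds for the Block Delayed Majorize-Minimize Memory Gradient Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The BD3MG algorithm of Chalvidal, Chouzenoux, Fest and Lefort combines asynchronous block updates with a memory gradient subspace. We study when it converges regardless of the delays. Consider strongly convex quadratic costs whose diagonal Hessian blocks have condition number at most $\kappa$, and whose coupling between blocks, in the block energy norms, is at most $\theta<1$. With the Hessian as majorant matrix, BD3MG converges if $\theta<\kappa^{-1/4}/9$ and every block is updated infinitely often. If $\theta\ge 11\kappa^{-1/4}$, it can diverge geometrically, in dimension 14, with three workers and bounded delays. When $\theta\le 1/2$ and the majorant blocks may vary between $\alpha$ and $2\alpha$ times the Hessian blocks, the damping $\alpha\ge1$ needed to withstand all delays has exact order $1+\theta^2\sqrt\kappa$. Without the memory direction, a coupling of order $1/\log\log\kappa$ is tolerated with no damping.

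**Keywords** Asynchronous optimization, majorization-minimization, memory gradient, block diagonal dominance, unbounded delays, lower bounds.

## 1. Introduction

Asynchronous block methods let several workers update different groups of variables without waiting for one another. Their convergence is usually proved in one of two ways. The first is to shorten the steps according to the delays [4, 8, 12]. The second goes back to Chazan and Miranker [3]. It assumes that the blocks are weakly coupled, and then gives convergence of exact block minimization under arbitrary delays [1, 10].

Exact minimization is out of reach for large blocks. To solve

$$\underset{x\in\mathbb R^N}{\text{minimize}}\quad f(x),\tag{1}$$

Chalvidal, Chouzenoux, Fest and Lefort [2] proposed the block delayed Majorize-Minimize (MM) memory gradient algorithm, BD3MG. Each worker minimizes a quadratic majorant over the span of its partial gradient and a memory direction, as in a conjugate gradient method. Their analysis follows the first route. It requires a majorant curvature of order $\mathcal L\tau^{3/2}$, where $\mathcal L$ is the Lipschitz constant of $\nabla f$ and every block is updated within any $\tau$ consecutive iterations.

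We ask how far the second route can replace this requirement. For a quadratic cost, let $\theta$ measure the coupling, so that exact block minimization converges under all delays when $\theta<1$. Let $\kappa$ bound the condition numbers of the diagonal blocks, and let $\alpha\ge1$ be the factor by which the majorant is inflated. We obtain the following results.

- **Divergence under arbitrarily weak coupling.** For every $\theta\in(0,1)$ and $\alpha\ge 1$, BD3MG diverges on some strongly convex quadratic, from a suitable initial point and under a schedule with bounded delays. A condition number of order $\alpha^3\theta^{-4}$ suffices when the majorant matrix is $\alpha$ times the Hessian. Order $\alpha^2\theta^{-4}$ suffices when it may vary by a factor of two (Theorem 5.1).
- **A matching guarantee.** For $\theta\le1/2$ and such majorants, a damping of order $1+\theta^2\sqrt\kappa$ ensures convergence for any number of blocks and workers, provided that no block is abandoned. The guarantee extends to diagonally dominant non-quadratic costs (Theorem 4.1).
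- **The role of memory.** On quadratics with the Hessian as majorant, the largest safe coupling has exact order $\kappa^{-1/4}$. Without the memory direction, it has order at least $1/\log\log\kappa$ (Theorem 4.2).

Section 2 recalls the algorithm and related work. Section 3 gives the assumptions and technical lemmas. Section 4 proves the convergence results, Section 5 constructs the divergent runs, and Section 6 concludes.

## 2. Studied algorithm

### 2.1. Notations

The Euclidean norm and the spectral norm are both written $\|\cdot\|$, and $\preceq$ is the Loewner order. The coordinates of $\mathbb R^N$ are partitioned into $P$ blocks. We write $x_{(i)}$ for block $i$ of a vector, $\nabla_{(i)}f$ for the corresponding partial gradient, and $A_{(i)}$ for diagonal block $i$ of a matrix.

The *2-variation* of a finite sequence $u=(u_t)$ in a normed space is

$$\operatorname{var}(u)=\max_{t_0<\dots<t_p}\Big(\sum_{a=1}^p\|u_{t_a}-u_{t_{a-1}}\|^2\Big)^{1/2}.$$

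### 2.2. The BD3MG algorithm

We follow [2, Algorithms 1–2]. A master stores the iterate, and the workers hold pairwise distinct blocks. A worker that receives a point $x$, a block $i$ and a memory vector $m$ returns the minimizer of

$$d\mapsto\langle\nabla_{(i)}f(x),d\rangle+\tfrac12 d^\top A_{(i)}(x)d\quad\text{over}\quad\operatorname{span}\{\nabla_{(i)}f(x),m\},$$

where $A$ is the majorant mapping. Initially, each worker receives $x^0$ and a zero memory.

At iteration $k$, the master adds one returned increment to $x^k$ and obtains $x^{k+1}$. It gives the same worker a block $i$ that no other worker holds, together with $x^{k+1}$ and the memory $(x^{k+1}-x^k)_{(i)}$. The memory is thus the worker's last increment if it keeps its block, and zero otherwise.

### 2.3. Compact form

Let $i_k$ be the block updated at iteration $k$, and let $x^{\iota_k}$ be the point from which the update was computed. Set $g^k=\nabla_{(i_k)}f(x^{\iota_k})$. Then

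$$x^{k+1}_{(i_k)}=x^k_{(i_k)}+d^k,\qquad d^k=\underset{d\in\mathcal D^k}{\arg\min}\ \langle g^k,d\rangle+\tfrac12d^\top A_{(i_k)}(x^{\iota_k})d,\tag{2}$$

the other blocks being unchanged. Here $\mathcal D^k$ is a subspace containing $g^k$. Since two workers never hold the same block,

$$0\le\iota_k\le k,\qquad i_j\ne i_k\quad\text{for }\iota_k\le j<k.\tag{3}$$

We analyse the scheme (2)–(3) with arbitrary subspaces $\mathcal D^k\ni g^k$. We call it *memoryless* if $\mathcal D^k=\operatorname{span}\{g^k\}$ for all $k$.

### 2.4. Link with existing works

Asynchronous iterations with inexact block solves are classically treated by contraction in a weighted maximum norm [9, 10]. Consider (2) on a quadratic, with the Hessian as majorant. By Kantorovich's inequality, a step multiplies the energy distance to the block minimizer by at most $c=(\kappa-1)/(\kappa+1)$. The resulting contraction condition is $c+(1+c)\theta<1$, that is, $\theta<\kappa^{-1}$. That argument also allows inconsistent reads. For the scheme (2)–(3), we improve the exponent from $1$ to $1/4$ and show that it cannot be improved further.

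Ubl and Hale [13] prove convergence of fixed-step block gradient descent under arbitrary delays. They assume block diagonal dominance in Euclidean norms, which a small $\theta$ does not imply. Chow, Frommer and Szyld [6] study asynchronous iterations with a fixed momentum coefficient, and obtain convergence for a restricted range of it. In BD3MG, the coefficients are instead optimized at each step, following [5].

Our examples are inspired by Crowder and Wolfe [7] and Powell [11], who showed that conjugate gradients started from a nonstandard direction may converge only linearly. The idea of an orbit that rotates and shrinks at a constant rate comes from the example in [7]. We construct such orbits, also for damped steps, that turn much faster than they shrink, and we make a delayed block amplify them. Lemma 3.3 is the classical Rademacher–Menshov argument. A related dyadic decomposition was used for coordinate descent by Cheung and Cole [4].

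## 3. Assumptions and preliminary results

### 3.1. Assumptions

For each block $i$, fix a symmetric positive definite matrix $M_i$ with condition number at most $\kappa$. Set $\|v\|_i^2=v^\top M_iv$ and $\|v\|_{i,*}^2=v^\top M_i^{-1}v$.

**Assumption 1.** *(Weak coupling) The function $f$ is continuously differentiable, and the following holds for some $0\le\theta<\sigma\le1$.*

*(i) When the other blocks are fixed, $f(x)-\frac\sigma2\|x_{(i)}\|_i^2$ and $\frac12\|x_{(i)}\|_i^2-f(x)$ are convex in $x_{(i)}$.*

*(ii) There is a symmetric matrix $\Theta\in[0,\infty)^{P\times P}$, with zero diagonal and $\|\Theta\|\le\theta$, such that $x_{(i)}=x'_{(i)}$ implies*

$$\|\nabla_{(i)}f(x)-\nabla_{(i)}f(x')\|_{i,*}\le\Delta_i(x,x'):=\sum_j\Theta_{ij}\|x_{(j)}-x'_{(j)}\|_j.$$

Summing over the blocks gives

$$\langle\nabla f(x)-\nabla f(x'),x-x'\rangle\ge(\sigma-\theta)\sum_i\|x_{(i)}-x'_{(i)}\|_i^2.$$

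Hence $f$ is strongly convex and has a unique minimizer $x^*$.

By the *quadratic case* we mean that $f$ is quadratic with Hessian $H$, that $M_i=H_{(i)}$ and $\sigma=1$, and that $\Theta_{ij}=\|M_i^{-1/2}H_{ij}M_j^{-1/2}\|$ for $i\neq j$, where $H_{ij}$ is block $(i,j)$ of $H$.

**Assumption 2.** *(Schedule) Condition (3) holds, and every block is updated infinitely often.*

No bound on the delays is imposed.

**Assumption 3.** *(Majorant) There are $\alpha,\chi\ge1$ such that $\alpha M_i\preceq A_{(i)}(x)\preceq\chi\alpha M_i$ for all $i$ and $x$.*

Together with Assumption 1(i), this implies the block majorization condition of [2]. We call $\alpha$ the *damping*.

### 3.2. Technical lemmas

Set $\varepsilon_k=-\langle g^k,d^k\rangle$. Let $z_i(x)$ be the minimizer of $f$ over block $i$ when the other blocks are those of $x$.

**Lemma 3.1.** *Under Assumptions 1 and 3, for every $k$ and $i=i_k$,*

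$$\alpha\|d^k\|_i^2\le\varepsilon_k,\qquad\|g^k\|_{i,*}^2\le\alpha\chi\kappa\,\varepsilon_k.\tag{4}$$

*Moreover, for all $i$, $x$ and $x'$,*

$$\sigma\|x_{(i)}-z_i(x)\|_i\le\|\nabla_{(i)}f(x)\|_{i,*},\qquad\sigma\|z_i(x)-z_i(x')\|_i\le\Delta_i(x,x').\tag{5}$$

*Proof.* Optimality in (2) gives $\varepsilon_k=(d^k)^\top A_{(i)}(x^{\iota_k})d^k$, hence the first inequality. The minimum value in (2) is $-\varepsilon_k/2$. If $g^k\ne0$, comparison with the minimum along $g^k$ yields $\varepsilon_k\ge\|g^k\|^4/(\alpha\chi\|g^k\|_i^2)$. The second inequality follows from $\|g\|_i^2\|g\|_{i,*}^2\le\kappa\|g\|^4$.

The first inequality in (5) is strong convexity in block $i$. For the second, apply it to $x$ with block $i$ replaced by $z_i(x')$, and use Assumption 1(ii). □

**Lemma 3.2.** *Let $u_0,\dots,u_n$ and $z_0,\dots,z_{n-1}$ lie in a normed space, with $n\ge1$. Set $d_t=u_{t+1}-u_t$ and $W=\sum_t\|u_t-z_t\|\,\|d_t\|$. There are indices $s\le s'$ such that*

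$$\|u_n-u_0-(z_{s'}-z_s)\|\le\Big(\sum_t\|d_t\|^2\Big)^{1/2}+\sqrt{8W}.$$

*Proof.* Call $t$ *near* if $\|u_t-z_t\|\le\sqrt{W/2}$. The sum of $\|d_t\|$ over the other indices is at most $\sqrt{2W}$, also when $W=0$. If no index is near, take $s=s'$.

Otherwise, let $s$ and $s'$ be the first and last near indices. The vector to be bounded is

$$\sum_{t<s\text{ or }t>s'}d_t+d_{s'}+(u_{s'}-z_{s'})-(u_s-z_s).$$

Its norm is at most $\sqrt{2W}+\|d_{s'}\|+2\sqrt{W/2}$. □

Lemma 3.2 compares the displacement of a block with that of its moving minimizer. The number of steps does not appear in the bound, which is what allows arbitrary delays.

**Lemma 3.3.** *Let $\Pi_1,\dots,\Pi_m$ be the orthogonal projectors onto mutually orthogonal subspaces of a Euclidean space, and let $J=\lceil\log_2(2m)\rceil$. For every finite sequence $z$ and all indices $s_\ell,s'_\ell$,*

$$\Big\|\sum_{\ell=1}^m\Pi_\ell(z_{s'_\ell}-z_{s_\ell})\Big\|\le2J\operatorname{var}(z).$$

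*Proof.* List the $2m$ indices in nondecreasing order, repeating the last one until the list has length $2^J$. Let $w_0,\dots,w_{2^J-1}$ be the corresponding values of $z$. It suffices to show that $\|\sum_\ell\Pi_\ell(w_{a_\ell}-w_0)\|\le J\operatorname{var}(z)$ for any $a_1,\dots,a_m$.

Let $a^{(j)}$ denote $a$ rounded down to a multiple of $2^j$. Then

$$w_a-w_0=\sum_{j=0}^{J-1}\big(w_{a^{(j)}}-w_{a^{(j+1)}}\big).$$

For fixed $j$, each nonzero term is one of the increments $\xi_b=w_{(2b+1)2^j}-w_{(2b)2^j}$, which are taken over disjoint intervals. The contribution of level $j$ therefore has squared norm at most

$$\sum_\ell\sum_b\|\Pi_\ell\xi_b\|^2\le\sum_b\|\xi_b\|^2\le\operatorname{var}(z)^2.$$

The triangle inequality over the $J$ levels concludes the proof. □

## 4. Convergence results

Fix a horizon $K$. Let $V_i$ be the 2-variation of $(x^k_{(i)})_{0\le k\le K}$ for the norm $\|\cdot\|_i$, and set

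$$V=(V_i)_{1\le i\le P},\qquad E_i=\sum_{k<K,\ i_k=i}\varepsilon_k,\qquad E=\sum_iE_i.$$

We first bound the effect of the delays in terms of $V$, and then bound $V$ in terms of $E$.

### 4.1. Descent inequality

**Proposition 4.1.** *Under Assumptions 1–3, for every $K$,*

$$f(x^K)\le f(x^0)-\tfrac12E+\theta\sqrt{E/\alpha}\,\|V\|.\tag{6}$$

*Suppose also that there are constants $a,b\ge0$ with $\theta(b+2a/\sqrt\alpha)<1$ such that, for all $K$ and $i$,*

$$V_i\le a\sqrt{E_i}+b(\Theta V)_i.\tag{7}$$

*Then $x^k\to x^*$.*

*Proof.* Let $i=i_k$. By (3), $x^k_{(i)}=x^{\iota_k}_{(i)}$. Assumption 1 thus gives

$$f(x^{k+1})\le f(x^k)-\varepsilon_k+\tfrac12\|d^k\|_i^2+\|d^k\|_i\,\Delta_i(x^k,x^{\iota_k}).\tag{8}$$

For fixed $i$, the intervals $[\iota_k,k]$ with $i_k=i$ are disjoint, again by (3). Minkowski's inequality yields

$$\Big(\sum_{k<K,\ i_k=i}\Delta_i(x^k,x^{\iota_k})^2\Big)^{1/2}\le(\Theta V)_i.$$

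Summing (8), and using (4) and the Cauchy–Schwarz inequality, proves (6).

Now (7) gives $\|V\|\le a\sqrt E/(1-b\theta)$, so that

$$\Big(\frac12-\frac{a\theta}{\sqrt\alpha\,(1-b\theta)}\Big)E\le f(x^0)-f(x^*).$$

The coefficient of $E$ is positive. Hence $E$ and $\|V\|$ are bounded independently of $K$. A sequence with bounded 2-variation is Cauchy, so $x^k$ has a limit $x^\infty$.

By (4), $g^k\to0$. Along the updates of any given block, $\iota_k\to\infty$ by Assumption 2. Every partial gradient therefore vanishes at $x^\infty$, and $x^\infty=x^*$. □

To verify (7), fix a block $i$, and let $k_0<\dots<k_{n-1}$ be its updates before iteration $K$. We may assume $n\ge1$. Set

$$u_t=x^{k_t}_{(i)},\qquad z_t=z_i(x^{\iota_{k_t}})\qquad(0\le t<n),\qquad u_n=x^K_{(i)}.$$

The indices $\iota_{k_t}$ increase with $t$, by (3). In the norm $\|\cdot\|_i$, (5) and Minkowski's inequality give

$$\operatorname{var}(u)=V_i,\qquad\operatorname{var}(z)\le(\Theta V)_i/\sigma.\tag{9}$$

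### 4.2. Arbitrary subspaces

**Theorem 4.1.** *Under Assumptions 1–3, the iterates of (2) converge to $x^*$ provided that*

$$\alpha>\frac{64\,\sigma\,\theta^2\sqrt{\chi\kappa}}{(\sigma-\theta)^2}.\tag{10}$$

*Proof.* Set $q=\sqrt{\chi\kappa}/\sigma\ge1$. By (3), (4) and (5),

$$\|u_t-z_t\|_i\,\|d^{k_t}\|_i\le q\,\varepsilon_{k_t}.$$

For an interval $I=\{p,\dots,p'-1\}$, write $E_I=\sum_{t\in I}\varepsilon_{k_t}$. Lemma 3.2 and the inequality $1+\sqrt{8q}\le4\sqrt q$ give

$$\|u_{p'}-u_p\|_i\le4\sqrt{qE_I}+\operatorname{var}(z|_I).$$

For disjoint intervals $I$, we have $\sum_IE_I\le E_i$ and $\sum_I\operatorname{var}(z|_I)^2\le\operatorname{var}(z)^2$. By Minkowski's inequality and (9), condition (7) holds with $a=4\sqrt q$ and $b=1/\sigma$. For these values, $\theta(b+2a/\sqrt\alpha)<1$ is equivalent to (10). □

### 4.3. Memoryless updates

**Theorem 4.2.** *Consider the quadratic case under Assumptions 1–3, with any $\alpha,\chi\ge1$. The memoryless scheme converges to $x^*$ provided that*

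$$\theta<\frac1{13+2\log_2\log_2(2\kappa)}.\tag{11}$$

*Proof.* Let $\mu$ be the smallest eigenvalue of $M_i$, and set $m=\lfloor\log_2\kappa\rfloor+1$. For $1\le\ell\le m$, let $\Pi_\ell$ be the spectral projector of $M_i$ for the interval $[2^{\ell-1}\mu,2^\ell\mu)$. These projectors sum to the identity. They are orthogonal for both $\|\cdot\|$ and $\|\cdot\|_i$.

For $k=k_t$, we have $g^k=M_i(u_t-z_t)$ and $d^k=-h_kg^k$ with $h_k\ge0$. Thus $\varepsilon_k=h_k\|g^k\|^2$, and

$$\sum_\ell\|\Pi_\ell(u_t-z_t)\|_i\,\|\Pi_\ell d^k\|_i=h_k\sum_\ell\|\Pi_\ell g^k\|_{i,*}\|\Pi_\ell g^k\|_i\le\sqrt2\,\varepsilon_k.$$

On an interval $I=\{p,\dots,p'-1\}$, apply Lemma 3.2 to each pair $(\Pi_\ell u,\Pi_\ell z)$. By orthogonality and Minkowski's inequality, there are $s_\ell,s'_\ell\in I$ such that

$$\Big\|u_{p'}-u_p-\sum_\ell\Pi_\ell(z_{s'_\ell}-z_{s_\ell})\Big\|_i\le\Big(1+\sqrt{8\sqrt2}\Big)\sqrt{E_I}\le\tfrac92\sqrt{E_I}.$$

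Lemma 3.3 then gives $\|u_{p'}-u_p\|_i\le\frac92\sqrt{E_I}+2J\operatorname{var}(z|_I)$. As in the previous proof, (7) holds with $a=9/2$ and $b=2J$. Since $J\le2+\log_2\log_2(2\kappa)$, condition (11) implies $\theta(b+2a)<1$. □

Theorem 4.2 applies to BD3MG itself when no worker receives the same block twice in a row, because the memory is then always zero.

### 4.4. Two blocks and a constant majorant

In one special situation, the damping in (10) can be reduced. Section 5.4 shows that the reduced order is optimal there.

**Theorem 4.3.** *Consider the quadratic case under Assumptions 1–2, with $P=2$ and $A\equiv\alpha H$. The iterates of (2) converge to $x^*$ if $\alpha\ge\max\{8,\,4(\theta^4\kappa)^{1/3}\}$.*

*Proof.* Set $\Gamma=2\sqrt{\alpha\kappa}+\alpha^2/2$. First consider $n$ consecutive undelayed increments $d_0,\dots,d_{n-1}$ of block $i$, and let $S=\sum_t\|d_t\|_i^2$. We claim that

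$$\Big\|\sum_td_t\Big\|_i^2\le(\Gamma-1)S.\tag{12}$$

Since $\alpha\ge8$, both $\alpha\ln\alpha$ and $4\alpha-2$ are at most $\alpha^2/2-1$. If $n\le\alpha\ln\alpha+2\sqrt{\alpha\kappa}$, the claim follows from the Cauchy–Schwarz inequality.

Otherwise, let $r_0,\dots,r_n$ be the successive values of $x_{(i)}-z_i(x)$, and let $g_t=M_ir_t$. By optimality, $g_t+\alpha M_id_t$ is orthogonal to $d_t$ and to $g_t$. Hence $\|g_0\|\le\alpha\|M_id_0\|$, and

$$\|r_{t+1}\|_i^2=\|r_t\|_i^2-(2\alpha-1)\|d_t\|_i^2,\qquad\|g_{t+1}\|^2=\Big(1-\frac2\alpha\Big)\|g_t\|^2+\|M_id_t\|^2.$$

Let $t_0=\lceil\alpha\ln\alpha\rceil$, so that $(1-2/\alpha)^{t_0}\le\alpha^{-2}$. With $\mu$ the smallest eigenvalue of $M_i$, the two recurrences give

$$(n-t_0+1)\mu\|r_n\|_i^2\le\sum_{t=t_0}^n\|g_t\|^2\le\frac\alpha2\Big(\frac{\|g_0\|^2}{\alpha^2}+\sum_t\|M_id_t\|^2\Big)\le\alpha\mu\kappa S.$$

Thus $\|r_n\|_i^2\le\frac12\sqrt{\alpha\kappa}\,S$. Since $\|r_n-r_0\|_i^2\le4\|r_n\|_i^2+(4\alpha-2)S$, the claim follows.

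Now divide the iterations into maximal stretches on the same block. Let $S_j$ be the sum of $\|d^k\|_{i_k}^2$ over stretch $j$. By (3), only the first update of a stretch can be delayed, and it can only miss updates from the preceding stretch.

By (12) and the Cauchy–Schwarz inequality, any sum of consecutive increments in stretch $j$ has squared block norm at most $\Gamma S_j$. The last term of (8) therefore contributes at most $\theta\sqrt{\Gamma S_{j-1}S_j}$ on stretch $j$. Summing over complete stretches gives

$$\big(\alpha-\tfrac12-\theta\sqrt\Gamma\big)\sum_jS_j\le f(x^0)-f(x^*).$$

The condition on $\alpha$ yields $\theta^2\Gamma\le\frac34\alpha^2<(\alpha-\frac12)^2$, so $S_j\to0$. Then $g^k\to0$ by (4), and the diameter of the iterates over four consecutive stretches tends to zero. Such a window contains a read point $x^{\iota_k}$ for each block. Hence $\nabla f(x^k)\to0$ and $x^k\to x^*$. □

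## 5. Divergence results

**Theorem 5.1.** *Let $\theta\in(0,1)$, $\alpha\ge1$ and $\kappa\ge1$. Suppose that one of the following conditions holds:*

*(i) $\alpha\le(\theta^4\kappa)^{1/3}/23$;*

*(ii) $\alpha\le\theta^2\sqrt\kappa/300$.*

*Then there is a cost on $\mathbb R^{14}$ with five blocks, satisfying Assumption 1 in the quadratic case with parameters $\theta$ and $\kappa$, and a run of BD3MG with three workers and zero initial memory, along which $\|x^k\|$ grows geometrically from one period of the schedule to the next. Every block is updated in any $\lceil160\alpha^2/\theta^2\rceil+5$ consecutive iterations.*

*In case (i), the majorant is $A\equiv\alpha H$. In case (ii), it satisfies Assumption 3 with $\chi=2$.*

The mechanism is as follows. Because of its memory, a fast worker turns its residual through half a revolution and barely shortens it. Meanwhile, two slow workers compute corrections for the old residual. These corrections have the wrong sign when they arrive.

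### 5.1. Problem statement

Identify $\mathbb C^2$ with $\mathbb R^4$. All spans and inner products below are real. Given an integer $n\ge2$, take

$$Z=\operatorname{Diag}(\zeta_1,\zeta_2),\qquad\zeta_j=\rho\exp(\mathrm i\omega_j),\qquad\Lambda=\operatorname{Diag}(\lambda_1,\lambda_2),\qquad\lambda_j=|1-\zeta_j|^2.$$

Here $0<\rho<1$, $\omega_1=\pi/n$, and $\omega_2\in(\omega_1,\pi]$ is an odd multiple of $\pi/n$. In particular, $Z^n=-\rho^nI$ and $\lambda_1<\lambda_2$.

Let $R\in(0,\infty)^2$ be a unit vector, and set $e=(Z-I)R$. We call $(Z,R,B)$ a *spiral* if $B$ is a symmetric positive definite operator on $\mathbb R^4$ such that

$$R+Be\ \perp\ \operatorname{span}\{e,\Lambda R\}.\tag{13}$$

Given a spiral, let blocks 1, 2 and 3 be copies of $\mathbb R^4$, and let blocks 4 and 5 be scalars. Write

$$u=\Lambda^{1/2}x_{(1)},\qquad v=x_{(2)},\qquad w=x_{(3)},\qquad y=\frac{v+w}{\sqrt2},\qquad r=u-\theta y,$$

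and define

$$f(x)=\tfrac12\big(\|u\|^2+\|v\|^2+\|w\|^2+x_{(4)}^2+x_{(5)}^2\big)-\theta\langle u,y\rangle.\tag{14}$$

Then $M_1=\Lambda$, and the other $M_i$ are identities. The only nonzero couplings are $\Theta_{12}=\Theta_{13}=\theta/\sqrt2$ and their symmetric entries, so $\|\Theta\|=\theta$. Assumption 1 holds for every $\kappa\ge\lambda_2/\lambda_1$.

Let $U_r=\operatorname{Diag}(r_1/|r_1|,r_2/|r_2|)$, with the convention $0/0=1$, and let $B_r=U_rBU_r^{-1}$. The majorant blocks are

$$A_{(1)}(x)=\Lambda^{1/2}B_r\Lambda^{1/2},\qquad A_{(i)}(x)=\alpha I\quad(i\ge2).\tag{15}$$

If $B=\alpha I$, these are the diagonal blocks of $\alpha H$. If $\alpha I\preceq B\preceq2\alpha I$, they satisfy Assumption 3 with $\chi=2$.

Worker 1 always keeps block 1. Worker 2 alternates between blocks 2 and 4, starting with block 2. Worker 3 alternates between blocks 3 and 5, starting with block 5. The first two updates are on blocks 2 and 1, in that order. They are followed by repetitions of the period

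$$4,\ 5,\ \underbrace{1,\dots,1}_{n-1},\ 2,\ 3,\ 1.\tag{16}$$

Any $n+5$ consecutive iterations contain all five blocks. Blocks 4 and 5 start at zero and stay there. They only set the times at which workers 2 and 3 read the iterate.

### 5.2. From a spiral to a divergent run

**Lemma 5.1.** *Let $t\ge0$ be an integer, and let $c,c'$ be nonzero reals. Suppose that worker 1 receives a point with $r=cZ^tR$ and a memory equal to $c'Z^{t-1}e$ in the variable $u$. Then its increment in the variable $u$ is $cZ^te$.*

*Proof.* In the variable $u$, the worker minimizes $d\mapsto\langle r,d\rangle+\frac12\langle d,B_rd\rangle$ over the span of $\Lambda r$ and the memory. The identity

$$\zeta_j-1=-\lambda_j+\rho^2(1-\zeta_j^{-1})$$

gives $e=-\Lambda R+\rho^2Z^{-1}e$. The search subspace is therefore $Z^t\operatorname{span}\{e,\Lambda R\}$, which contains $cZ^te$.

Since $U_r=\pm(Z/\rho)^t$, we have $r+B_r(cZ^te)=cZ^t(R+Be)$. This vector is orthogonal to the search subspace, by (13) and because $Z/\rho$ is an isometry. □

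**Proposition 5.1.** *Suppose that a spiral satisfies*

$$\theta^2>(2\alpha-1)\,\frac{1-\rho^n}{1+\rho^n}.\tag{17}$$

*Then there are $x^0$ and $\xi<-1$ such that, in the above run, each period multiplies the nonzero vector $(u,y)$ by $\xi$.*

*Proof.* Suppose that a period starts with $(u,y)=(aR,bR)$, where $a,b$ are real and $c=a-\theta b\ne0$. Suppose also that worker 1 has just received this point, with a memory that is a nonzero real multiple of $Z^{-1}e$.

By (16), all $n$ increments of block 1 in this period are computed with $y=bR$. By Lemma 5.1 and induction, they are $cZ^te$ for $0\le t<n$. Their sum is $-c(1+\rho^n)R$. The last one equals $-c\rho^nZ^{-1}e$, so the next memory again has the required form.

Workers 2 and 3 read the point at which the period starts. They return $-(v-\theta u/\sqrt2)/\alpha$ and $-(w-\theta u/\sqrt2)/\alpha$, which together change $y$ by $-(y-\theta u)/\alpha$. The period thus acts on $(a,b)^\top$ through the matrix

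$$T=\begin{pmatrix}-\rho^n&\theta(1+\rho^n)\\ \theta/\alpha&1-1/\alpha\end{pmatrix}.$$

By (17),

$$\alpha\det(T+I)=(2\alpha-1)(1-\rho^n)-\theta^2(1+\rho^n)<0.$$

Hence $T$ has a real eigenvalue $\xi<-1$. Choose $(a,b)$ to be a corresponding real eigenvector. Then $c\ne0$, since otherwise the first row would give $\xi a=a$, and so $a=b=0$. The argument therefore applies to every subsequent period.

It remains to reach this state from zero memory. Set $r^0=\Lambda^{-1}Z^{-1}e$. With residual $r^0$ and zero memory, worker 1 returns $-h\Lambda r^0=-hZ^{-1}e$, where $h>0$ is determined by $r^0$. Choose

$$u^0=aR+hZ^{-1}e,\qquad y^0=\frac{u^0-r^0}\theta,$$

$$v^0=\frac{\theta u^0}{\sqrt2}+\sqrt2\,\alpha\,(y^0-bR),\qquad w^0=\sqrt2\,y^0-v^0.$$

The initial residual is indeed $r^0$. The first update, on block 2, changes $y^0$ into $bR$. The second, on block 1, was computed at $x^0$. It changes $u^0$ into $aR$ and produces the memory $-hZ^{-1}e$. □

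### 5.3. Construction of the spirals

Set $\delta=1-\rho^2$ and $\eta=\langle R,\Lambda R\rangle$. Every $\eta\in(\lambda_1,\lambda_2)$ is attained by a unit vector $R$ with positive entries. Put

$$\nu=\lambda_1+\lambda_2-\lambda_1\lambda_2/\eta.$$

Using $1-\operatorname{Re}\zeta_j=(\lambda_j+\delta)/2$, we find

$$\|e\|^2=\eta,\qquad\|\Lambda R\|^2=\eta\nu,\qquad\langle R,e\rangle=-\frac{\eta+\delta}2,\qquad\langle\Lambda R,e\rangle=-\frac{\eta(\nu+\delta)}2.\tag{18}$$

For $B=\alpha I$, condition (13) is therefore equivalent to

$$\delta=(2\alpha-1)\eta,\qquad\nu+\delta=2/\alpha.\tag{19}$$

**Example 5.1.** Let $\alpha=1$ and let $n\ge5$ be odd. Take $\omega_2=\pi$, $\rho=2\cos(\pi/n)-1$ and $\eta=1-\rho^2$. Then $\lambda_1=1-\rho$, $\lambda_2=(1+\rho)^2$ and $\nu=1+\rho^2$, so (19) holds. BD3MG with $A\equiv H$ thus has a divergent run when

$$\kappa=\frac{(1+\rho)^2}{1-\rho},\qquad\frac{1-\rho^n}{1+\rho^n}<\theta^2<1.$$

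As $n\to\infty$, the lower bound on $\theta$ is asymptotic to $\sqrt\pi\,\kappa^{-1/4}$. The choice $n=21$ gives divergence with $\theta=1/2$ and $\kappa<176$.

*Proof of Theorem 5.1.* Set $n=\lceil160\alpha^2/\theta^2\rceil\le161\alpha^2/\theta^2$ and $s_j=4\sin^2(\omega_j/2)$. Then

$$\lambda_j=(1-\rho)^2+\rho s_j,\qquad\frac9{n^2}\le s_1\le\frac{\pi^2}{n^2}\le\frac1{2500\,\alpha^4}.$$

We shall always take $\delta\le16\alpha s_1$. Since $1-\rho\le\delta$, this ensures

$$\lambda_1\le1.11\,s_1,\qquad0.99\,s_2\le\lambda_2\le s_2+0.11\,s_1,\qquad\frac{\lambda_2}{\lambda_1}\le\frac{s_2}{s_1}\le\frac{s_2n^2}9.\tag{20}$$

It also ensures (17), because

$$1-\rho^n\le\frac{n\delta}2\le\frac{8\pi^2\alpha}n<\frac{\theta^2}{2\alpha}.$$

By Proposition 5.1, it suffices to find a spiral with such a $\delta$, with the required $B$, and with $\lambda_2/\lambda_1\le\kappa$.

The map $\omega\mapsto2\sin(\omega/2)$ is increasing and 1-Lipschitz from $[0,\pi]$ onto $[0,2]$. We can thus place $\sqrt{s_2}$ in any closed subinterval of $[0,2]$ of length at least $2\pi/n$. This justifies both choices of $s_2$ below.

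*Case (i).* Choose $s_2\in[3/\alpha,4/\alpha]$. For $\eta\in[0,8s_1]$, define $\rho$ by $\delta=(2\alpha-1)\eta$, so that $\lambda_1$ and $\lambda_2$ depend continuously on $\eta$. For $\eta>0$, the second equation of (19) is equivalent to $F(\eta)=0$, where

$$F(\eta)=(\eta-\lambda_1)(\lambda_2-\eta)-2\eta\Big(\frac1\alpha-\alpha\eta\Big).$$

We have $F(0)=-s_1s_2<0$. At $\eta=8s_1$, (20) gives $\eta-\lambda_1\ge0.86\,\eta$ and $\lambda_2-\eta\ge2.9/\alpha$, so $F(8s_1)>0$. Hence $F$ has a zero $\eta\in(0,8s_1)$.

As $\eta<\alpha^{-2}$, the equation $F(\eta)=0$ forces $\lambda_1<\eta<\lambda_2$. We obtain a spiral with $B=\alpha I$, and

$$\frac{\lambda_2}{\lambda_1}\le\frac{4n^2}{9\alpha}\le12000\,\frac{\alpha^3}{\theta^4}\le\kappa.$$

*Case (ii).* Here $\kappa\ge90000\,\alpha^2/\theta^4$. If $\alpha<7$, the previous spiral already satisfies $\lambda_2/\lambda_1\le\kappa$. Assume $\alpha\ge7$, and choose

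$$s_2\in[12/\alpha^2,16/\alpha^2],\qquad\eta=4s_1,\qquad\delta=(3\alpha-1)\eta.$$

By (20), $\lambda_1<\eta<\lambda_2$, and

$$\nu\ge\lambda_2(1-\lambda_1/\eta)\ge8/\alpha^2,\qquad\nu+\delta\le\lambda_2+\delta\le17/\alpha^2.$$

Let $\psi=R+\frac32\alpha e$. From (18),

$$\langle\psi,e\rangle=0,\qquad|\langle\psi,\Lambda R\rangle|=\eta\,\big|1-\tfrac34\alpha(\nu+\delta)\big|\le\eta.$$

The squared distance from $\Lambda R$ to the line spanned by $e$ is

$$\eta\Big(\nu-\frac{(\nu+\delta)^2}4\Big)\ge\frac{4\eta}{\alpha^2}.$$

The orthogonal projection $p$ of $\psi$ onto $\operatorname{span}\{e,\Lambda R\}$ therefore satisfies $p\perp e$ and $\|p\|\le\frac\alpha2\|e\|$. Define

$$B=\frac{3\alpha}2I-\frac{pe^\top+ep^\top}{\|e\|^2}.$$

Then $\alpha I\preceq B\preceq2\alpha I$, and $R+Be=\psi-p$ satisfies (13). Finally,

$$\frac{\lambda_2}{\lambda_1}\le\frac{16n^2}{9\alpha^2}\le47000\,\frac{\alpha^2}{\theta^4}\le\kappa.\qquad\square$$

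### 5.4. Discussion

Call a choice of parameters *safe* if BD3MG converges for every cost and majorant in the stated class, every initial point, and every schedule satisfying Assumption 2. Theorems 4.1 and 5.1 give the following.

**Corollary 5.1.** *Consider the quadratic case with $0<\theta<1$.*

*(a) The choice $A\equiv H$ is safe if $\theta<\kappa^{-1/4}/9$. It is not safe if $\theta\ge11\kappa^{-1/4}$.*

*(b) Let $\theta\le1/2$ and $\chi=2$. A damping $\alpha\ge1$ is safe if $\alpha\ge363\,\theta^2\sqrt\kappa$. It is not safe if $\alpha\le\theta^2\sqrt\kappa/300$.*

Theorem 4.3 also has the optimal order for the scheme (2)–(3). In the run of case (i), discard the first two iterations, delete blocks 4 and 5, and merge blocks 2 and 3. The result is a divergent two-block run of (2)–(3), whose first subspace contains a nonzero memory. For that scheme, with two blocks and $A\equiv\alpha H$, the critical damping thus has order $1+(\theta^4\kappa)^{1/3}$.

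The Hessian of (14) is a symmetric M-matrix whose Jacobi matrix has spectral radius $\theta$. Exact asynchronous block minimization therefore converges on it [3, 10]. The examples also isolate the effect of memory. For $\theta=1/26$, Theorem 4.2 guarantees convergence of the memoryless scheme for all $\kappa\le10^{26}$. For the same $\theta$, Example 5.1 with $n=3401$ makes BD3MG diverge with $\kappa<5\cdot10^6$. On that cost, with the same majorant, schedule and initial point, deleting the memory restores convergence.

These runs do not contradict [2]. They satisfy its assumptions on the cost and the delays, and its majorization and boundedness conditions, but not its curvature condition [2, Assumption 3(ii)]. They show that no fixed damping, combined with any fixed positive bound on the coupling, can replace that condition.

## 6. Conclusion

For block diagonally dominant quadratics, we have determined up to absolute constants the coupling that undamped BD3MG tolerates under arbitrary delays. We have also determined the order of the damping required when $\theta\le1/2$ and the majorant may vary by a factor of two. Both thresholds are governed by $\theta^4\kappa$, whereas memoryless updates tolerate a coupling that decreases only doubly logarithmically with $\kappa$.

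Three questions remain open. Our divergent runs start from specially chosen points, and we have not shown that divergence persists under perturbation. For $A\equiv\alpha H$ and more than two blocks, the critical damping at $\theta\le1/2$ is only located between the orders $1+(\theta^4\kappa)^{1/3}$ and $1+(\theta^4\kappa)^{1/2}$. Finally, we do not know whether the double logarithm in (11) is necessary.
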